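# THE OPTIMAL APPROXIMATION FACTOR FOR POLICY-AWARE OFFLINE MODEL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model of limited capacity cannot be accurate everywhere, so it should be fitted where the target policy goes. Offline, the distribution of those states is unknown, and representation balancing was proposed to work around this difficulty. We determine how closely any offline method can approach the model that is best under the target policy. When the data distribution is known up to a factor $\kappa$, the optimal approximation factor is of order

$$\kappa\cdot\sup_{p\ne q}\frac{D_{TV}(p^{\otimes H},q^{\otimes H})}{D_{TV}(p,q)},$$

where $H$ is the horizon and $p,q$ range over the distributions that the models may predict. For fixed $\kappa$, this is $\Theta(1)$ for deterministic models, $\Theta(\sqrt H)$ for Gaussian models and $\Theta(H)$ in general. The upper bound allows arbitrary true dynamics and needs no realizable value function or density ratio. The same factor is optimal for policy optimization when each policy has an accurate model of its own. Without information about the data distribution, no finite factor is possible.

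## 1 INTRODUCTION

Offline model-based reinforcement learning (RL) fits a simulator to logged transitions and uses it to evaluate and improve policies. The simulation lemma bounds the evaluation error by the model's loss under the occupancy $d^\pi$ of the target policy. Maximum likelihood minimizes a loss under the data distribution $d^{\mathcal D}$. For a misspecified class, the two criteria can prefer very different models.

Lee, Lee and Kim (2021) start from this observation. They would like to minimize the loss under $d^\pi$, but $d^\pi$ depends on the dynamics being learned. Their method, RepB-SDE, minimizes a surrogate: the loss under $d^{\mathcal D}$ plus a distance between the two distributions in a learned representation. Their original question remains. If some model in the class has small loss under $d^\pi$, how accurately can $\pi$ be evaluated?

We answer this question up to universal constants. The answer is governed by how fast the total variation distance between two predictions grows under $H$ independent repetitions. In particular, the Gaussian output layer used by RepB-SDE and many other methods has a factor of order $\sqrt H$.

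Our estimator compares models in pairs. On each simulated trajectory it selects only the step at which the two models disagree most, and it checks their predictions against the data at such steps. A rollout that has left the true trajectory can then corrupt one comparison instead of $H$. The main technical result shows that this one step controls the distance between whole trajectories, at exactly the cost above.

We also extend the guarantee to optimization over all policies, with arbitrary action spaces, and prove matching lower bounds for both problems.

## 2 RELATED WORK

**Policy-aware model learning** RepBM (Liu et al., 2018) and RepB-SDE penalize imbalance in a representation. The batch guarantee of Ross and Bagnell (2012) involves the loss under the data distribution, and their stronger guarantee requires interaction. Voloshin et al. (2021) use auxiliary classes of density ratios and value functions. Hishinuma and Senda (2021) reweight the data toward the model's own occupancy, which uses the same kind of information about $d^{\mathcal D}$ as we do. Dann et al. (2026) study a minimax objective for policy-aware simulators, including under misspecification. To our knowledge, the optimal offline factor relative to the loss under $d^\pi$ was not known.

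**Misspecification and model selection** Sharp model-based guarantees typically assume that the class contains the true dynamics (Uehara and Sun, 2022; Wang et al., 2024). Amortila et al. (2023) determine approximation factors for linear value estimation, and Amortila et al. (2024) treat uniformly small misspecification under covariate shift. Our best model may be arbitrarily wrong on most of the data. Tournaments for off-policy evaluation appear in Liu et al. (2025) and van der Laan et al. (2026). Van der Laan and Kallus (2026) estimate the true occupancy ratio from a class that approximates it. Rohatgi et al. (2025) find horizon-dependent factors for next-token prediction, where the obstacle is algorithmic. Ours is statistical.

**Robust testing** We use Scheffé tests (Devroye and Lugosi, 2001) and the selection rule of Birgé (2006). Our martingale argument uses classical truncation and a summation device of Garsia (1973). Kontorovich (2025) studies total variation between product measures. The lower bounds combine the contamination construction of Huber (1965) and Chen et al. (2018) with hidden subsets, as in Ben-David and Urner (2012) and Foster et al. (2022).

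## 3 PRELIMINARIES

We consider an MDP with standard Borel state and action spaces, a known initial distribution and an unknown transition kernel $T$. There are $H$ transitions, so $H$ plays the role of $1/(1-\gamma)$. States record the time step, and $x_h=(s_h,a_h)$ for $0\le h<H$. Policies are Markov and may be randomized. The return is a known function of the trajectory with values in $[0,1]$. Unknown rewards can be included in the next state.

A model $M$ is a transition kernel. Let $P_M^\pi$ be its trajectory law under $\pi$ and $R_M^\pi$ its expected return, with $R^\pi=R_T^\pi$. The occupancy $d^\pi$ is the average of the laws of $x_0,\dots,x_{H-1}$ under $P_T^\pi$. For a finite class $\mathcal M$, define

$$\mathcal E_M(x)=D_{TV}\big(T(x),M(x)\big),\qquad L^\pi(M)=H\,\mathbb E_{d^\pi}[\mathcal E_M],\qquad \mathrm{OPT}^\pi=\min_{M\in\mathcal M}L^\pi(M).$$

The loss $L^\pi$ is the finite-horizon form of the right side of Eq. (1) in Lee et al. (2021).

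**Data** We observe $n$ independent transitions with $x_i\sim d^{\mathcal D}$ and $s_i'\sim T(x_i)$. The learner is given a reference distribution $\mu$ such that

$$\tfrac12\mu\le d^{\mathcal D}\le\kappa\mu. \tag{1}$$

A known sampling design has $\kappa=1$. Section 4.1 also allows $\mu$ to be estimated. We fix $C\ge1$ and call $\pi$ *covered* if $d^\pi\le C\mu$.

**Approximation factor** An estimator has factor $A$ if its error is at most $A\cdot\mathrm{OPT}^\pi+o(1)$ with high probability. The remainder must vanish as $n\to\infty$, uniformly over environments in which $\pi$ is covered. If $d^\pi/d^{\mathcal D}$ were known, weighted minimum-distance estimation would give a constant factor. The quantity that determines the cost of not knowing it is

$$\alpha(p,q)=\frac{D_{TV}(p^{\otimes H},q^{\otimes H})}{D_{TV}(p,q)},\qquad \alpha=\sup_{M,M'\in\mathcal M}\ \sup_x\ \alpha\big(M(x),M'(x)\big), \tag{2}$$

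with $\alpha(p,p)=1$. We always have $1\le\alpha\le H$. Below, $c$ denotes a universal constant.

## 4 POLICY-AWARE OFFLINE MODEL LEARNING

### 4.1 AN ORACLE INEQUALITY FOR MODEL-BASED OFF-POLICY EVALUATION

All proofs are in Appendix A. Fix $\pi$. Run $T$ and $M$ from the same initial state with the same actions, coupling their next states maximally until they first differ. Let $\eta^\pi(M)$ be the probability that the runs ever separate.

**Lemma 4.1.** *For every model $M$,*

$$D_{TV}(P_T^\pi,P_M^\pi)\le\eta^\pi(M)\le L^\pi(M),\qquad \mathbb E_{P_M^\pi}\Big[\max_{h<H}\mathcal E_M(x_h)\Big]\le2\eta^\pi(M).$$

The first part is the simulation lemma. The second concerns the model's own rollouts, which we can generate. It fails with a sum in place of the maximum, because a rollout that has separated may be wrong at every later step.

For two models $M,M'$, put $Q=(P_M^\pi+P_{M'}^\pi)/2$ and $\tau(x)=D_{TV}(M(x),M'(x))$. Let $\mathcal F_h$ be the history through $x_h$, with $\mathcal F_H$ the whole trajectory. Define

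$$1+X_h=\frac{dP_M^\pi}{dQ}\bigg|_{\mathcal F_h},\qquad \sigma=\min\big(\{h:|X_h|\ge\tfrac12\}\cup\{H\}\big).$$

Here $X_0=0$, and before time $\sigma$ the history is plausible under both models. Let $h^*$ be the first maximizer of $\tau(x_h)$ over $h<\sigma$. The *probe distribution* $\nu$ is the law of $x_{h^*}$ under $Q$, and

$$\rho^\pi(M,M')=\mathbb E_\nu[\tau]=\mathbb E_Q\Big[\max_{h<\sigma}\tau(x_h)\Big]. \tag{3}$$

Both objects are symmetric in the two models and are determined without data.

**Lemma 4.2.** *For either $G\in\{M,M'\}$ and every measurable set $E$,*

$$\nu(E)\le2P_G^\pi(\text{some }x_h\in E),\qquad \mathbb E_\nu[\mathcal E_G]\le4\eta^\pi(G).$$

Thus a good model is accurate on the probe distribution whatever its opponent is, with no loss in $H$. The next lemma shows that agreement on the probe distribution is sufficient.

**Lemma 4.3.** *If $\alpha(M(x),M'(x))\le\alpha$ for all $x$, then*

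$$D_{TV}(P_M^\pi,P_{M'}^\pi)\le114\,\alpha\,\rho^\pi(M,M').$$

Definition (2) involves only independent repetitions of one fixed pair of predictions. In an MDP the pairs vary and are selected by the history. The lemma says that this adaptivity costs only a constant.

**Estimator** We clip the probe distribution to the part that the data cover. Define $w$ by $w\mu=\nu\wedge 2CH\mu$, the minimum of the two measures. The clipped mass will be controlled by

$$\Gamma^\pi(G)=\sup_E\big\{P_G^\pi(\text{some }x_h\in E)-CH\mu(E)\big\}. \tag{4}$$

If $\pi$ is covered, then $\Gamma^\pi(T)=0$, so Lemma 4.1 gives $\Gamma^\pi(G)\le\eta^\pi(G)$.

Let $S_x$ be the set of next states on which $M(x)$ has larger density than $M'(x)$. A *match* between $M$ and $M'$ computes

$$Z=\frac1n\sum_{i=1}^n w(x_i)\left(\mathbf 1\{s_i'\in S_{x_i}\}-\frac{M(S_{x_i}|x_i)+M'(S_{x_i}|x_i)}2\right). \tag{5}$$

The winner is $M$ if $Z>0$ and $M'$ otherwise.

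**Lemma 4.4.** *Fix $N$ matches, possibly for different policies, before seeing the data. Put $\varepsilon_n=5\sqrt{\kappa CH\log(2N/\delta)/n}$. With probability at least $1-\delta$, the loser $G$ of each match satisfies*

$$\rho^\pi(M,M')\le16\kappa\,\eta^\pi(G)+2\min\{\Gamma^\pi(M),\Gamma^\pi(M')\}+4\varepsilon_n.$$

We play one match for each unordered pair in $\mathcal M$. Let $r(M)$ be the largest $\rho^\pi(M,M')$ over models $M'$ that beat $M$, or zero if there are none. The estimator $\widehat M$ minimizes $r$.

**Theorem 4.5.** *Assume (1) and let $\pi$ be covered. For any true dynamics and any finite class $\mathcal M$, with probability at least $1-\delta$,*

$$\big|R^\pi-R^\pi_{\widehat M}\big|\le D_{TV}(P_T^\pi,P_{\widehat M}^\pi)\le c\,\alpha\left(\kappa\,\mathrm{OPT}^\pi+\sqrt{\frac{\kappa CH\log(|\mathcal M|/\delta)}n}\right).$$

*Alternatively, suppose only that $d^\pi\le Cd^{\mathcal D}$ and that $\mu$ is estimated from separate data with $D_{TV}(\mu,d^{\mathcal D})\le\zeta$. Then the bound holds with $\kappa=1$ and an additional term $c\,\alpha CH\zeta$.*

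The estimator uses neither $\alpha$, $\kappa$ nor $\mathrm{OPT}^\pi$. By the second part, a learnable density model for the logged inputs is enough, and the behavior policy may remain unknown.

**Comparison with earlier objectives** The bound of Lee et al. (2021) contains the loss under $d^{\mathcal D}$. It stays large if every model fails on a substantial part of the data, even a part that $\pi$ never visits. Theorem 4.5 does not charge for such errors. It does require $\mu$, and Section 5 shows that some such information is necessary.

Minimizing each model's total loss under its own occupancy is also insufficient. Suppose a deterministic model leaves the true trajectory on a fraction $\epsilon\le1/H$ of initial states and is wrong at every step thereafter. Its loss $L^\pi$ is $\epsilon$, but its loss under its own occupancy is $H\epsilon$. That objective prefers a rival that makes one decisive error on a fraction $H\epsilon/2$. Its factor is therefore $\Omega(H)$, whereas Theorem 4.5 gives $O(1)$ for $\kappa=1$.

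### 4.2 POLICY OPTIMIZATION WITH POLICY-SPECIFIC MODELS

For optimization, we measure misspecification by

$$\overline{\mathrm{OPT}}=\sup_\pi\min_{M\in\mathcal M}L^\pi(M).$$

Each policy may use a different model. Planning separately in each model does not suffice, because a model need not be accurate for its own optimal policy. We first merge the models.

Fix $\epsilon\in(0,1)$ and $K=\lceil(H/\epsilon)\log(CH/\epsilon)\rceil$. The *consensus* of $(M_1,\dots,M_K)\in\mathcal M^K$ predicts $M_i(x)$ at $x$, where $i$ is the first index minimizing $\sum_jD_{TV}(M_i(x),M_j(x))$. Let $\mathcal G$ be the class of consensus models. It makes only predictions already made by $\mathcal M$, so it has the same $\alpha$.

**Lemma 4.6.** *There is one $G^*\in\mathcal G$ such that, for every policy $\pi$,*

$$\eta^\pi(G^*)\le6\,\overline{\mathrm{OPT}}+4\epsilon+\min\{\Gamma^\pi(T),\Gamma^\pi(G^*)\}.$$

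Put $a=114\alpha$. The algorithm has three steps.

1. For each $G\in\mathcal G$, choose a policy $\pi_G$ that maximizes $R_G^\pi-20\kappa a\,\Gamma^\pi(G)$ to within $\epsilon$.
2. Under $\pi_G$, match $G$ against every $M\in\mathcal M$. Let $r(G)$ be the largest $\rho^{\pi_G}(G,M)$ over models that beat $G$, or zero if there are none.
3. Return $\widehat\pi=\pi_G$ for a $G$ maximizing $\mathrm{score}(G)=R_G^{\pi_G}-a\big(r(G)+2\Gamma^{\pi_G}(G)\big)$.

The penalty $\Gamma$ takes the place of the balancing penalty in the RepB-SDE policy objective. In the true model it vanishes for every covered policy, however unbalanced.

**Theorem 4.7.** *Assume (1) and let $n\ge CH\epsilon^{-2}\big((K+1)\log|\mathcal M|+\log(2/\delta)\big)$. With probability at least $1-\delta$, every covered policy $\pi^*$ satisfies*

$$R^{\pi^*}-R^{\widehat\pi}\le c\,\kappa\alpha\,\big(\overline{\mathrm{OPT}}+\epsilon\big).$$

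The sample size does not depend on the number of states, actions or policies.

## 5 LOWER BOUNDS

The factor $\kappa\alpha$ is necessary for every pair of predictions. The bound applies to all estimators, including those that do not output a model.

**Theorem 5.1.** *Let $p\ne q$ be distributions, $H\ge2$, $\kappa\ge1$ and $0<\epsilon\le D_{TV}(p,q)/\kappa$. There are a policy $\pi$, a reference $\mu$ and two models that differ only by predicting $p$ or $q$ for one state coordinate, with the following property. For every $n$ and every estimator $\widehat R$, some environment and data distribution satisfy (1), $d^\pi\le4\mu$ and $\mathrm{OPT}^\pi\le\epsilon$, while*

$$\Pr\Big(|\widehat R-R^\pi|\ge\tfrac14\kappa\,\alpha(p,q)\,\epsilon\Big)\ge\tfrac13.$$

*The same holds for policy optimization, with $C=8$, $\overline{\mathrm{OPT}}\le\epsilon$ and regret at least $\kappa\alpha(p,q)\epsilon/8$.*

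**Corollary 5.2.** *Consider all finite classes whose models predict from a given family in one block of state coordinates and share the law of the remaining coordinates, drawn independently. The optimal approximation factor, for evaluation and for optimization, is $\Theta(\kappa\sup\alpha(p,q))$, with the supremum over that family. In particular:*

| Family of predictions | Optimal factor |
|---|---|
| Point masses | $\Theta(\kappa)$ |
| Nondegenerate Gaussians, in any dimension | $\Theta(\kappa\sqrt H)$ |
| Shifts of a Gamma law with fixed shape $k\in(1,2)$ | $\Theta_k(\kappa H^{1/k})$ |
| Categorical laws, shifts of a uniform law, or all laws | $\Theta(\kappa H)$ |

Letting $\kappa$ grow shows that no finite factor exists in the behavior-agnostic setting of Lee et al. (2021). Trajectories and logged action probabilities do not replace $\mu$ either. The next result is a sequential version of the example of Ben-David and Urner (2012), using a resampling action in the spirit of Jia et al. (2024).

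**Proposition 5.3.** *Let $H\ge3$ and $0<\epsilon\le1/2$. There is a class of two models such that every estimator given at most $2^{H-3}$ trajectories of the uniform policy on two actions has error at least $1/2$ with probability at least $1/3$, in some environment with $\mathrm{OPT}^\pi\le\epsilon$ and $d^\pi\le8d^{\mathcal D}$.*

## 6 CONCLUSION AND FUTURE WORK

We determined how well an offline learner can compete with the model that is best for the target policy. The cost is the product of its uncertainty about the data distribution and the growth of total variation under repetition.

Our results are statistical. The tournaments enumerate models and require likelihood ratios, and we do not claim that their sampling terms are optimal. The lower bound is a worst case over classes with a given family of predictions, so a particular class may be easier. Efficient versions of the algorithms remain open, as does the optimal factor when both $\mu$ and full trajectories are available.

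## A PROOFS

We omit the superscript $\pi$ when the policy is fixed.

*Proof of Lemma 4.1.* Let $I_h$ indicate that the coupled runs agree through $x_h$. Then

$$\eta(M)=\sum_h\mathbb E[I_h\mathcal E_M(x_h)]\le L(M),$$

and the coupling inequality gives the bound on total variation. On runs that separate, the maximum loss is at most one. On the other runs it is at most $\sum_hI_h\mathcal E_M(x_h)$. Each case contributes at most $\eta(M)$ to the expectation. ∎

*Proof of Lemma 4.2.* Let $E_h\in\mathcal F_h$ be the event that the first visit to $E$ occurs at time $h$ and that $h<\sigma$. On $E_h$, the density of $P_G$ with respect to $Q$ on $\mathcal F_h$ is $1\pm X_h>1/2$. The events are disjoint, so

$$\nu(E)\le\sum_hQ(E_h)\le2\sum_hP_G(E_h)\le2P_G(\text{some }x_h\in E).$$

Take $E=\{\mathcal E_G>t\}$, integrate over $t\in[0,1]$ and apply Lemma 4.1. ∎

To prove Lemma 4.3, we first extract moment bounds from closeness of product measures. For distributions $p,q$, put $m=(p+q)/2$ and define $\xi\in[-1,1]$ by $p=(1+\xi)m$. Then $q=(1-\xi)m$ and $\mathbb E_m\xi=0$.

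**Lemma A.1.** *If $0<t\le1/3$ and $D_{TV}(p^{\otimes H},q^{\otimes H})<t/5$, then*

$$\mathbb E_m\big[\xi^2\mathbf 1\{|\xi|\le t\}\big]\le t^2/H,\qquad \mathbb E_m\big[|\xi|\mathbf 1\{|\xi|>t\}\big]\le t/H.$$

*Proof.* It suffices to show that $f=\mathbb E_m\min\{\xi^2/t^2,|\xi|/t\}$ is less than $1/H$. Suppose otherwise. Let $g$ be $\xi/t$ clipped to $[-1,1]$ and multiplied by an independent Bernoulli variable of mean $1/(Hf)$. Then

$$\xi g\ge0,\qquad \mathbb E_m[\xi g]=t/H,\qquad \mathbb E_m[g^2]\le1/H.$$

Put $\varphi_p=\mathbb E_pe^{ig/2}$ and $\varphi_q=\mathbb E_qe^{ig/2}$. With $g'$ an independent copy of $g$ under $q$, and using $q\le2m$,

$$|\varphi_q|^2=\mathbb E_q\cos\frac{g-g'}2\ge1-\frac{\mathrm{Var}_q(g)}4\ge1-\frac1{2H}.$$

Hence $|\varphi_q|\ge|\varphi_q|^H\ge2^{-1/2}$.

The difference $\varphi_p-\varphi_q=2\mathbb E_m[\xi(e^{ig/2}-1)]$ has modulus at most $t/H$. Its imaginary part is at least $2\sin(1/2)\,t/H\ge0.95\,t/H$. Thus $z=\varphi_p/\varphi_q-1$ satisfies $0.95\,t\le H|z|\le\sqrt2\,t<1/2$. By the binomial expansion,

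$$|(1+z)^H-1|\ge H|z|-\big(e^{H|z|}-1-H|z|\big)\ge0.7H|z|.$$

The numbers $\varphi_p^H$ and $\varphi_q^H$ are the expectations of one randomized statistic of modulus one under the two product measures. Therefore

$$2D_{TV}(p^{\otimes H},q^{\otimes H})\ge|\varphi_p^H-\varphi_q^H|\ge2^{-1/2}\cdot0.7\cdot0.95\,t>2t/5,$$

a contradiction. ∎

*Proof of Lemma 4.3.* Expectations are under $Q$. Put $t_h=6\alpha\tau(x_h)$ and $U=\max_{h<\sigma}t_h$, so that $\mathbb EU=6\alpha\rho$. Let $\sigma'$ be the first $h<\sigma$ with $t_h>1/3$, or $\sigma$ if there is none.

If $\sigma'<\sigma$, then $|X_H|\le1\le3U$. If $\sigma'=\sigma$, then either $\sigma=H$ or $|X_\sigma|\ge1/2$, so $|X_H|\le2|X_{\sigma'}|$. Consequently

$$D_{TV}(P_M,P_{M'})=\mathbb E|X_H|\le3\,\mathbb EU+2\,\mathbb E|X_{\sigma'}|. \tag{6}$$

Condition on $\mathcal F_h$ with $h<\sigma'$, and take $p=M(x_h)$ and $q=M'(x_h)$. The next state has law $(1+X_h\xi)m$. Both models use the same policy, so Bayes' rule gives

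$$X_{h+1}-X_h=\frac{(1-X_h^2)\,\xi}{1+X_h\xi},\qquad 1+X_h\xi\ge\tfrac12.$$

If $t_h=0$, the increment vanishes. Otherwise $D_{TV}(p^{\otimes H},q^{\otimes H})\le\alpha\tau(x_h)=t_h/6$, and Lemma A.1 applies with $t=t_h$.

Split the increment into its parts on $\{|\xi|\le t_h\}$ and $\{|\xi|>t_h\}$, and subtract the conditional mean from each. Call the results $A_h$ and $B_h$, and set both to zero for $h\ge\sigma'$. Since $X$ is a martingale, $X_{\sigma'}=\sum_h(A_h+B_h)$. Lemma A.1 gives

$$\mathbb E[A_h^2\mid\mathcal F_h]\le\frac{2t_h^2}H\mathbf 1\{h<\sigma'\},\qquad \mathbb E\big[|B_h|\mid\mathcal F_h\big]\le\frac{2t_h}H\mathbf 1\{h<\sigma'\}.$$

In particular, $\mathbb E|\sum_hB_h|\le2\,\mathbb EU$.

Let $u_h=\max_{j\le h}t_j\mathbf 1\{j<\sigma'\}$. This is $\mathcal F_h$-measurable, nondecreasing and at most $U$. The martingale $Y_j=\sum_{h<j}A_h/\sqrt{u_h}$, with $0/0=0$, satisfies $\mathbb EY_H^2\le2\,\mathbb EU$. Doob's inequality gives $\mathbb E\max_jY_j^2\le8\,\mathbb EU$. Summation by parts gives

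$$\Big|\sum_hA_h\Big|=\Big|\sum_h\sqrt{u_h}\,(Y_{h+1}-Y_h)\Big|\le2\sqrt U\max_j|Y_j|.$$

By Cauchy–Schwarz, $\mathbb E|\sum_hA_h|\le2\sqrt8\,\mathbb EU\le6\,\mathbb EU$. Thus $\mathbb E|X_{\sigma'}|\le8\,\mathbb EU$, and (6) is at most $19\,\mathbb EU=114\alpha\rho$. ∎

*Proof of Lemma 4.4.* Put $\ell=\log(2N/\delta)$. Since $\rho\le1$, we may assume $\kappa CH\ell\le n$. Each summand of (5) has absolute value at most $2CH$ and second moment at most $2CH\,\mathbb E_{d^{\mathcal D}}w\le2\kappa CH$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every match satisfies

$$|Z-\mathbb EZ|\le2\sqrt{\frac{\kappa CH\ell}n}+\frac{8CH\ell}{3n}\le\varepsilon_n.$$

Let $\Gamma=\min\{\Gamma(M),\Gamma(M')\}$. The mass removed by clipping is $\sup_E\{\nu(E)-2CH\mu(E)\}$, which is at most $2\Gamma$ by Lemma 4.2. Hence $\mathbb E_\mu[w\tau]\ge\rho-2\Gamma$.

Given $x$, the bracket in (5) has mean at least $\tau(x)/2-\mathcal E_M(x)$. By (1), $w\mu\le\nu$ and Lemma 4.2,

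$$\mathbb EZ\ge\tfrac14\mathbb E_\mu[w\tau]-\kappa\,\mathbb E_\nu[\mathcal E_M]\ge\tfrac14(\rho-2\Gamma)-4\kappa\eta(M).$$

If $M$ loses, then $\mathbb EZ\le\varepsilon_n$, and the claim follows. If $M'$ loses, apply the same argument to $-Z$. ∎

*Proof of Theorem 4.5.* Let $M^*$ attain $\mathrm{OPT}$. Coverage gives $\Gamma(M^*)\le\eta(M^*)\le\mathrm{OPT}$. On the event of Lemma 4.4,

$$r(\widehat M)\le r(M^*)\le18\kappa\,\mathrm{OPT}+4\varepsilon_n.$$

If $\widehat M\ne M^*$, one of them beats the other, so $\rho(\widehat M,M^*)$ obeys the same bound. Lemmas 4.1 and 4.3 yield

$$D_{TV}(P_T,P_{\widehat M})\le\mathrm{OPT}+114\alpha\,(18\kappa\,\mathrm{OPT}+4\varepsilon_n).$$

For the second part, we may assume $2CH\zeta\le1$. Then $\mathbb E_{d^{\mathcal D}}w\le2$, so the concentration step holds with $\kappa=2$. Replacing $d^{\mathcal D}$ by $\mu$ changes $\mathbb EZ$ by at most $4CH\zeta$. Finally, $\Gamma(M^*)\le\mathrm{OPT}+CH\zeta$. Substituting these three bounds into the argument above proves the claim. ∎

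*Proof of Lemma 4.6.* The occupancies of Markov policies form a convex set. The vectors $(L^\pi(M))_{M\in\mathcal M}$ therefore form a convex set, which misses the open orthant where all coordinates exceed $\overline{\mathrm{OPT}}$. A separating hyperplane gives a distribution $\lambda$ on $\mathcal M$ such that $\bar{\mathcal E}=\sum_M\lambda(M)\mathcal E_M$ satisfies $H\,\mathbb E_{d^\pi}\bar{\mathcal E}\le\overline{\mathrm{OPT}}$ for all $\pi$.

Draw $M_1,\dots,M_K$ independently from $\lambda$ and put $\mathcal E_K=K^{-1}\sum_j\mathcal E_{M_j}$. Since $e^y\le1+2y$ on $[0,1]$, Markov's inequality gives, for each $x$,

$$\Pr\big(\mathcal E_K(x)>2\bar{\mathcal E}(x)+\epsilon/H\big)\le e^{-K\epsilon/H}\le\epsilon/(CH).$$

By Fubini's theorem, for some tuple the set $B$ of such $x$ satisfies $CH\mu(B)\le\epsilon$. Let $G^*$ be its consensus. At every $x$,

$$\mathcal E_{G^*}\le\frac1K\sum_jD_{TV}(G^*,M_j)+\mathcal E_K\le\frac1{K^2}\sum_{i,j}D_{TV}(M_i,M_j)+\mathcal E_K\le3\mathcal E_K.$$

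The coupled runs of $T$ and $G^*$ thus separate at a point outside $B$ with probability at most $6\,\overline{\mathrm{OPT}}+3\epsilon$. To separate at a point of $B$, both runs must visit $B$. By (4), this has probability at most $\epsilon+\min\{\Gamma^\pi(T),\Gamma^\pi(G^*)\}$. ∎

*Proof of Theorem 4.7.* The policies $\pi_G$ do not depend on the data. Lemma 4.4 therefore applies to all the matches, of which there are at most $|\mathcal M|^{K+1}$, with $\varepsilon_n\le5\kappa\epsilon$.

Fix $G$ and choose $M\in\mathcal M$ with $L^{\pi_G}(M)\le\overline{\mathrm{OPT}}$. If $M$ beats $G$, their distance is at most $r(G)$. Otherwise Lemma 4.4 applies with $M$ as the loser. In both cases,

$$\rho^{\pi_G}(G,M)\le r(G)+2\Gamma^{\pi_G}(G)+16\kappa\,\overline{\mathrm{OPT}}+4\varepsilon_n.$$

Lemmas 4.1 and 4.3 now give

$$R^{\pi_G}\ge\mathrm{score}(G)-\overline{\mathrm{OPT}}-a\big(16\kappa\,\overline{\mathrm{OPT}}+4\varepsilon_n\big). \tag{7}$$

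Next put $\eta_0=6\,\overline{\mathrm{OPT}}+4\epsilon$ and $\Gamma_0=\Gamma^{\pi_{G^*}}(G^*)$. Lemmas 4.4 and 4.6 imply $r(G^*)\le16\kappa(\eta_0+\Gamma_0)+2\Gamma_0+4\varepsilon_n$. Hence

$$\mathrm{score}(G^*)\ge R_{G^*}^{\pi_{G^*}}-20\kappa a\,\Gamma_0-a(16\kappa\eta_0+4\varepsilon_n).$$

For a covered $\pi^*$, Lemma 4.6 gives $\eta^{\pi^*}(G^*)\le\eta_0$. Thus $R_{G^*}^{\pi^*}\ge R^{\pi^*}-\eta_0$ and $\Gamma^{\pi^*}(G^*)\le\eta_0$. By the choice of $\pi_{G^*}$,

$$\mathrm{score}(G^*)\ge R^{\pi^*}-(1+36\kappa a)\eta_0-\epsilon-4a\varepsilon_n.$$

The selected model has at least this score, and (7) completes the proof. ∎

*Proof of Theorem 5.1.* Put $\tau=D_{TV}(p,q)$, $u=\kappa\epsilon/\tau\le1$, $b=\tau/(1+\tau)\le1/2$ and $\beta=b/\kappa$.

**Models.** There is one action and a fixed initial state. With probability $1-u$, the first transition enters a chain with return zero, on which all models and environments agree. Otherwise it draws a uniform tag $v\in[0,1)$. Each of the remaining $H-1$ transitions keeps the tag and appends a coordinate $y_h$ to the state. Model $M$ draws $y_h$ from $p$, and model $M'$ draws it from $q$.

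The terminal reward is the indicator of a set attaining $D_{TV}(p^{\otimes(H-1)},q^{\otimes(H-1)})$. By subadditivity and monotonicity in the number of factors, this distance is at least $\frac12D_{TV}(p^{\otimes H},q^{\otimes H})$. The two model returns therefore differ by

$$\Delta\ge\tfrac12u\,\alpha(p,q)\,\tau=\tfrac12\kappa\,\alpha(p,q)\,\epsilon.$$

Let $\mu$ be the average of the two model occupancies. On tagged states, the tag is uniform under $\mu$ and independent of the rest of the state.

**Environments.** Divide $[0,1)$ into $J=2n^2$ equal cells and regard each cell as a circle. For $\theta\in[0,1)^J$, let $B_\theta$ contain the arc of cell $j$ that starts at relative position $\theta_j$ and has relative length $\beta$. Then $B_\theta$ has measure $\beta$.

The environment $T_\theta$ differs from $M$ in two ways. It draws the tag uniformly from $B_\theta^c$, and at tags in $B_\theta$ it draws $y_h$ from $(q-p)_+/\tau$. Define $T_\theta'$ from $M'$ in the same way, exchanging $p$ and $q$.

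A trajectory of $T_\theta$ never has its tag in $B_\theta$. Its expected return therefore equals that of $M$, and $M$ incurs loss only on the first transition. Thus $L(M)=u\beta\le\epsilon$. Its occupancy is at most $2\mu/(1-\beta)\le4\mu$. The same statements hold for $T_\theta'$ and $M'$.

Obtain $d^{\mathcal D}$ from $\mu$ by changing the law of the tag: it is uniform on $B_\theta$ with probability $b$ and uniform on $B_\theta^c$ otherwise. The two densities are $\kappa$ and $(1-b)/(1-\beta)\in[1/2,1]$, so (1) holds.

**Indistinguishability.** Draw $\theta$ uniformly. Each sampled transition involves at most one tag. Generate that tag by first choosing whether it lies in $B_\theta$, then an independent uniform cell, and then a position in the appropriate part of that cell. All sampled cells are distinct with probability at least $1-n^2/(2J)=3/4$.

Condition on distinct cells and average over $\theta$. The positions are then independent and uniform, regardless of membership in $B_\theta$. Given the observed inputs, the newly drawn coordinates under $T_\theta$ are therefore independent with law

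$$(1-b)p+b\,\frac{(q-p)_+}\tau=\frac{p\vee q}{1+\tau}.$$

This law is symmetric in $p$ and $q$. The two averaged dataset laws thus agree on the conditioning event and are within total variation $1/4$.

No estimate is within less than $\Delta/2$ of both returns. The two averaged failure probabilities consequently sum to at least $3/4$, so some environment has failure probability at least $3/8$.

For optimization, add an initial action with a known return halfway between the two returns. Model it exactly, and give its trajectory half of the mass of $\mu$ and $d^{\mathcal D}$. Both initial actions are covered with $C=8$, and $\overline{\mathrm{OPT}}\le\epsilon$. The regrets of any policy in the two kinds of environment sum to $\Delta/2$. The same argument gives regret at least $\Delta/4$ with probability at least $3/8$. ∎

*Proof of Corollary 5.2.* Independent shared coordinates do not affect total variation, so the general formula follows from Theorems 4.5, 4.7 and 5.1. It remains to compute the supremum for each family.

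Point masses have $\alpha(p,q)=1$. For two shifts of a uniform law, or for Bernoulli laws with means $0$ and $\tau$, the ratio is $(1-(1-\tau)^H)/\tau$. This tends to $H$ as $\tau\to0$.

For Gaussians with identity covariance and means at distance $d$, the ratio is $(2\Phi(d\sqrt H/2)-1)/(2\Phi(d/2)-1)$, which tends to $\sqrt H$ as $d\to0$. For the upper bound, take means $m_1,m_2$ and covariances $\Sigma_1,\Sigma_2$, and put

$$D=\max\big\{\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F,\ \|\Sigma_1^{-1/2}(m_1-m_2)\|_2\big\}.$$

Arbas et al. (2023) show that $D\le200\tau$ whenever the total variation distance $\tau$ is below $1/600$. In that case $D\le1/3$, the Gaussian formula gives $D_{KL}(q\|p)\le D^2$, and Pinsker's inequality gives $\alpha(p,q)\le200\sqrt H$. Otherwise $\alpha(p,q)\le1/\tau\le600$.

The Gamma density is absolutely continuous with integrable derivative. Its location score $S=1-(k-1)/Y$ has mean zero. The distance between $H$-fold products shifted by $d$ is at most $\frac d2\mathbb E|S_1+\dots+S_H|$, with asymptotic equality as $d\to0$. The one-step distance is at least a positive constant times $\min\{d,1\}$. The supremum is therefore of order $\mathbb E|S_1+\dots+S_H|$.

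Finally, $S\le1$ and $\Pr(S<-t)$ is asymptotic to a positive multiple of $t^{-k}$. Truncation at $H^{1/k}$ bounds this expectation by $O_k(H^{1/k})$. The stable limit theorem and Fatou's lemma give the matching lower bound. ∎

*Proof of Proposition 5.3.* Use the sets $B_\theta$ above with $\beta=\epsilon$ and $J=6(nH)^2$. The target policy always takes action $0$. This action draws a tag uniformly from $B_\theta^c$ on the first transition and keeps it afterward. On each of the first $H-1$ transitions, action $1$ draws a fresh tag, uniformly from $B_\theta$ or from $B_\theta^c$ with equal probability.

The last transition produces the return. It is $\mathbf 1\{v\notin B_\theta\}$ in the first kind of environment and $\mathbf 1\{v\in B_\theta\}$ in the second, so the target returns are $1$ and $0$. The two models draw all new tags uniformly and predict the constant returns $1$ and $0$. Hence $\mathrm{OPT}^\pi\le\epsilon$.

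At every noninitial step, the behavior policy has a tag uniform on $B_\theta^c$ with probability at least $1/4$, and it takes action $0$ with probability $1/2$. Thus $d^\pi\le8d^{\mathcal D}$.

Except with probability $n2^{-(H-1)}+(nH)^2/(2J)\le1/3$, every trajectory uses action $1$ in its first $H-1$ steps and all newly drawn tags lie in distinct cells. On this event, after averaging over $\theta$, the returns are fair coins independent of all other observations in both kinds of environment. The dataset laws are therefore within total variation $1/3$, and one of the two failure probabilities is at least $1/3$. ∎
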